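\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{result}{Result}
\newtheorem{assertion}{Assertion}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{com}{Comment}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\bf On the negative dependence of the maximal and minimal scores in round-robin tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether Huber's inequality survives when the players of a round-robin tournament are listed by rank instead of by name. For games with log-concave distributions, we prove that the maximal and minimal scores are negatively quadrant dependent in Zermelo's (Bradley--Terry) model with arbitrary strengths, and in tournaments with a transitive group of symmetries. If the games also have a common symmetric distribution, then any two Schur-convex functions of the scores have nonnegative covariance. It follows that Schur-convex tests of equal strength are unbiased against Zermelo alternatives. In the same equal-strength setting, every order statistic of the scores has a log-concave distribution.
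\end{abstract}

\section{Introduction and Background}

Let $n\geq2$ players meet in pairs, and let $X_{ij}$ be the number of points that player $i$ takes from the game with player $j$. We suppose that $X_{ij}\in\{0,\ldots,m_{ij}\}$, that $X_{ij}+X_{ji}=m_{ij}$, and that different games are independent. Write $s_i=\sum_{j\neq i}X_{ij}$ for the score of player $i$, $s=(s_1,\ldots,s_n)$ for the score vector, and $s_{(1)}\leq\cdots\leq s_{(n)}$ for the ordered scores.

The following inequality is due to \citet{H1963} for games that are won or lost, and to \citet{MM2022} in the present generality.

\begin{result}\label{res:H}
For all $k_1,\ldots,k_n$,
\[
P(s_1\leq k_1,\ldots,s_n\leq k_n)\leq P(s_1\leq k_1)\cdots P(s_n\leq k_n).
\]
\end{result}

\citet{MR2023} strengthened this to negative association. For binomial games, \citet{R2022} showed that the other scores decrease stochastically as the score of a given player increases. \citet{SZH2025} showed that regression properties of this kind can fail for general games. Negative dependence is also the main tool in the limit theory of the extreme scores; see \citet{M2026} and the references there.

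These inequalities concern players who are named in advance, whereas a league table lists the players by rank. Does a high score at the top of the table go with a low score at the bottom? In other words, do the winner and the last-placed player satisfy Huber's inequality
\begin{equation}\label{eq:Q}
P(s_{(1)}\leq k,\ s_{(n)}\leq l)\leq P(s_{(1)}\leq k)\,P(s_{(n)}\leq l)
\end{equation}
for all $k$ and $l$? This is negative quadrant dependence in the sense of \citet{L1966}. We have not found the question in the literature, even for games decided by fair coins.

Negative association does not answer it, because both extremes depend on all the scores. For independent scores the \emph{reverse} of \eqref{eq:Q} holds, since both extremes are increasing functions \citep{EPW1967}. So \eqref{eq:Q} says that the dependence created by the games outweighs the dependence created by sorting. It can fail in a four-player tournament in which all expected scores are equal (Example~\ref{ex:cycle}).

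The closest earlier work that we know is of two kinds. First, \citet{CS1987} proved that Schur-convex tests of homogeneity are unbiased for independent observations from a log-concave exponential family, arguing conditionally on their sum. Tournament scores are not in general distributed as independent variables given their sum. Our Theorem~\ref{thm:2} and Corollary~\ref{cor:2} are counterparts of that work, and we take from it the plan of deriving unbiasedness from a correlation inequality. Second, \citet{KN2012} proved conditional negative correlation inequalities for balls dropped independently into urns. A game that is won or lost is such a ball, so for these games their Theorem~4 essentially contains our Assertion~\ref{as:2}. We prove the versions needed here by adapting an argument of \citet{FM1992}.

In this paper we prove \eqref{eq:Q}, in a stronger form, for log-concave games that either follow the model of \citet{Z1929} with arbitrary strengths or have a transitive group of symmetries (Theorem~\ref{thm:1}). For log-concave games with a common symmetric distribution we obtain a correlation inequality for the whole table (Theorem~\ref{thm:2}) and the log-concavity of each ordered score (Theorem~\ref{thm:3}). The results hold for every $n$.

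\section{Main Results}

A function $w\geq0$ on the integers is \emph{log-concave} if its support is an interval and $w(u)^2\geq w(u-1)w(u+1)$ for all $u$. Our basic assumption is that
\begin{equation}
u\mapsto P(X_{ij}=u)\ \text{ is log-concave for all } i\neq j. \tag{LC}\label{LC}
\end{equation}
It is automatic when all $m_{ij}=1$. We combine it with one of three models. In Zermelo's model all $m_{ij}=m$, and there are strengths $\theta_i>0$ and probabilities $p_u=p_{m-u}$ such that
\begin{equation}
P(X_{ij}=u)=\frac{p_u\theta_i^{u}\theta_j^{m-u}}{\sum_{v}p_v\theta_i^{v}\theta_j^{m-v}},\qquad 0\leq u\leq m. \tag{Z}\label{Z}
\end{equation}
For $m=1$ this says that $i$ beats $j$ with probability $\theta_i/(\theta_i+\theta_j)$. In the second model,
\begin{equation}
\text{the law of $s$ is invariant under a transitive group of permutations.} \tag{T}\label{T}
\end{equation}
The third model is a special case of both:
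\begin{equation}
P(X_{ij}=u)=p_u=p_{m-u}\ \text{ for all } i\neq j. \tag{EQ}\label{EQ}
\end{equation}
If $P_0$ denotes \eqref{EQ} with the same $p_u$, then under \eqref{Z}
\begin{equation}\label{eq:tilt}
P(s=c)\ \text{ is proportional to }\ P_0(s=c)\,\theta_1^{c_1}\cdots\theta_n^{c_n}.
\end{equation}

We condition only on events of positive probability. We write $e_i$ for the unit vectors and $N_t$ for the number of players with score $t$. We use two consequences of \eqref{LC}, proved in Appendices A and B. The first will also be applied with an auxiliary player, so in it the $m_{ij}$ may be any integers and the games may range over any finite intervals of integers.

\begin{assertion}\label{as:1}
Assume \eqref{LC}, put $\pi(c)=P(s=c)$, and fix a player $k$. If $\alpha$ and $\beta$ are sums of vectors of the form $e_i-e_k$, with repetitions allowed, then
\begin{equation}\label{eq:ex}
\pi(c)\,\pi(c+\alpha+\beta)\leq\pi(c+\alpha)\,\pi(c+\beta)\qquad\text{for all } c\in\mathbb Z^n.
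\end{equation}
\end{assertion}

\begin{assertion}\label{as:2}
Assume \eqref{LC}. Let $Q$ be a probability measure whose density with respect to $P$ is proportional to $\prod_h w_h(s_h)$, where each $w_h$ is log-concave. For $i\neq j$, the function $q(x,y)=Q(s_i=x,s_j=y)$ satisfies
\begin{equation}\label{eq:rr}
q(x,y)\,q(x',y')\leq q(x,y')\,q(x',y)\qquad(x\leq x',\ y\leq y').
\end{equation}
In particular, under $Q$, the law of $s_j$ given $s_i=x$ is stochastically nonincreasing in $x$.
\end{assertion}

\begin{thm}\label{thm:1}
Assume \eqref{LC} and either \eqref{Z} or \eqref{T}. For every log-concave function $w$,
\begin{equation}\label{eq:main}
E\Big(\prod_{i=1}^n w(s_i)\ \Big|\ s_{(n)}\leq l\Big)\ \text{ is nonincreasing in } l.
\end{equation}
In particular, $P(s_{(1)}\leq k\mid s_{(n)}\leq l)$ is nondecreasing in $l$, and \eqref{eq:Q} holds for all $k$ and $l$.
\end{thm}

\begin{proof}
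The last sentence follows by taking $w(x)=\one\{x>k\}$ and comparing $l$ with a very large value. On the finite range of the scores, $w$ is a limit of positive log-concave functions: continue it beyond its support geometrically, with a small ratio. So we may take $w=e^{-g}$ with $g$ finite and convex.

Fix $l$ with $P(s_{(n)}\leq l-1)>0$. For $0<\lambda\leq1$ and $0\leq\tau\leq1$ put
\[
G(\lambda,\tau)=E\Big(\lambda^{N_l}\,e^{-\tau\sum_j g(s_j)}\,\one\{s_{(n)}\leq l\}\Big),
\]
and let $Q$ be the probability measure with density proportional to the expression in parentheses. Since $\lambda\leq1$, Assertion~\ref{as:2} applies to $Q$. We shall show that
\begin{equation}\label{eq:cov}
\Cov_Q\Big(N_l,\sum_j g(s_j)\Big)\geq0 .
\end{equation}
This covariance equals $-\lambda\,\partial^2\log G/\partial\lambda\,\partial\tau$. Hence \eqref{eq:cov} gives
\[
\frac{G(1,1)}{G(1,0)}\leq\frac{G(\lambda,1)}{G(\lambda,0)},
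\]
and letting $\lambda\to0$ gives the required comparison between $l$ and $l-1$.

Let $\xi_j=l-s_j$ and $I_i=\one\{\xi_i=0\}$. Under $Q$ we have $\xi_j\geq0$ and $E_Q\xi_j>0$. We may subtract a constant from $g$ so that $g(l)=0$. By convexity, $g(l-x)=x\gamma(x)$ for $x\geq0$, with $\gamma$ nondecreasing. Put
\[
\omega_j=\frac{E_Q\{\xi_j\gamma(\xi_j)\}}{E_Q\xi_j},\qquad D_{ij}=\Cov_Q(I_i,\xi_j).
\]

For $i\neq j$, the function $Q(I_i=1\mid\xi_j=x)$ is nondecreasing in $x$, by Assertion~\ref{as:2}. Apply Chebyshev's order inequality to this function and $\gamma$, with weights $xQ(\xi_j=x)$. The result is
\[
E_Q\{I_i\,g(s_j)\}\geq\omega_jE_Q(I_i\xi_j).
\]
This also holds for $i=j$, when both sides vanish. Since $E_Qg(s_j)=\omega_jE_Q\xi_j$, we obtain $\Cov_Q(I_i,g(s_j))\geq\omega_jD_{ij}$ for all $i$ and $j$. The total score is constant, so $\sum_jD_{ij}=0$ for each $i$. Therefore
\begin{equation}\label{eq:pairs}
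\Cov_Q\Big(N_l,\sum_j g(s_j)\Big)\geq\sum_{i,j}(\omega_j-\omega_i)D_{ij}
=\sum_{i<j}(\omega_j-\omega_i)(D_{ij}-D_{ji}).
\end{equation}

Under \eqref{T}, the law of $s$ under $Q$ is invariant under the same group. All the $\omega_j$ are then equal, and \eqref{eq:cov} follows.

Under \eqref{Z}, we show that $\theta_i\geq\theta_j$ implies both $\omega_j\geq\omega_i$ and $D_{ij}\geq D_{ji}$. Put $\rho=\theta_j/\theta_i\leq1$. By \eqref{eq:tilt} and Assertion~\ref{as:2},
\[
Q(\xi_i=x,\ \xi_j=y)=\rho^{x}q(x,y)\qquad(x,y\geq0),
\]
where $q$ is \emph{symmetric} and satisfies \eqref{eq:rr}. On the common support of $\xi_i$ and $\xi_j$,
\[
\frac{Q(\xi_j=x)}{Q(\xi_i=x)}=\rho^{-x}\cdot\frac{\sum_y\rho^yq(x,y)}{\sum_yq(x,y)} .
\]
Both factors are nondecreasing in $x$, the second by \eqref{eq:rr}. Chebyshev's inequality, with weights $xQ(\xi_i=x)$, now gives $\omega_j\geq\omega_i$.

Next, using the symmetry of $q$,
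\[
D_{ij}=\sum_{x,y,z}q(0,z)q(x,y)(z-y)\rho^{x},\qquad
D_{ji}=\sum_{x,y,z}q(0,z)q(x,y)(z-y)\rho^{y+z}.
\]
Combining the terms in which $y$ and $z$ are interchanged, we find that
\begin{equation}\label{eq:D}
D_{ij}-D_{ji}=\sum_x\sum_{y<z}\Delta(x;y,z)\,(z-y)\,(\rho^x-\rho^{y+z}),
\end{equation}
where $\Delta(x;y,z)=q(0,z)q(x,y)-q(0,y)q(x,z)\geq0$ by \eqref{eq:rr}.

The term $(x;y,z)$ can be negative only if $y<z<x$. In that case we pair it with the term $(z;y,x)$; different terms receive different partners. We have
\begin{align*}
\Delta(z;y,x)-\Delta(x;y,z)&=\Delta(y;z,x)\geq0,\\
(x-y)-(z-y)&>0,\\
(\rho^z-\rho^{x+y})-(\rho^{y+z}-\rho^x)&=(\rho^x+\rho^z)(1-\rho^y)\geq0 .
\end{align*}
So each factor of the partner is at least the absolute value of the corresponding factor of the negative term, and \eqref{eq:D} is nonnegative. Every term in the last sum of \eqref{eq:pairs} is therefore nonnegative. This proves \eqref{eq:cov}.
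\end{proof}

\begin{cor}\label{cor:1}
Under the conditions of Theorem~\ref{thm:1}, $\Cov(s_{(1)},s_{(n)})\leq0$, and for every convex function $g$,
\[
\Cov\Big(s_{(n)},\sum_i g(s_i)\Big)\geq0 .
\]
\end{cor}

\begin{proof}
The first claim follows by summing \eqref{eq:Q}. For the second, take $w=e^{-\tau g}$ in \eqref{eq:main} and let $\tau\downarrow0$. This shows that $E(\sum_i g(s_i)\mid s_{(n)}\leq l)$ is nondecreasing in $l$. Hence $\sum_i g(s_i)$ has nonnegative covariance with each $\one\{s_{(n)}>l\}$, and we sum over $l\geq0$.
\end{proof}

Under \eqref{EQ} we can treat the whole table. A function $\Phi$ on $\mathbb Z^n$ is \emph{Schur-convex} if it is symmetric and $\Phi(c+e_i-e_j)\geq\Phi(c)$ whenever $c_i\geq c_j$. Examples are $s_{(n)}$, $-s_{(1)}$, $\sum_i s_i^2$, and the total $S_r=s_{(n)}+\cdots+s_{(n-r+1)}$ of the $r$ highest scores. We need the following coupling, proved in Appendix C. It is an integer-valued form of the stochastic covering property of \citet{PP2014}.

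\begin{assertion}\label{as:3}
Assume \eqref{LC}. Fix a player $z$, and let $R$ be the event that each of the other scores lies in a prescribed interval. The laws of $s$ given $R\cap\{s_z=x\}$ and given $R\cap\{s_z=x+1\}$ can be coupled so that the second vector arises from the first by moving one point from another player to $z$.
\end{assertion}

\begin{thm}\label{thm:2}
Assume \eqref{LC} and \eqref{EQ}. If $\Phi$ and $\Psi$ are Schur-convex, then
\begin{equation}\label{eq:assoc}
E\{\Phi(s)\Psi(s)\}\geq E\Phi(s)\,E\Psi(s).
\end{equation}
Moreover, $E(\Phi(s)\mid s_{(n)}=t)$ is nondecreasing in $t$. In particular, the law of $s_{(1)}$ given $s_{(n)}=t$ is stochastically nonincreasing in $t$.
\end{thm}

\begin{proof}
An event \emph{of level $t$} is one of the form
\[
A=\{s_i=y_i\ \text{for } i\leq r,\quad s_i\leq t\ \text{for } i>r\},
\]
where $0\leq r\leq n$ and $y_1,\ldots,y_r>t$. We prove by induction on $t$ that any two Schur-convex functions have nonnegative covariance given any such event. For $t=0$ the scores are determined by $A$. For $r=0$ and large $t$ we obtain \eqref{eq:assoc}.

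Let $A$ have level $t\geq1$, and put
\[
A_h=A\cap\{s_{r+1}=\cdots=s_{r+h}=t,\quad s_i\leq t-1\ \text{for } i>r+h\}.
\]
This event has level $t-1$. By exchangeability, the ordered scores have the same law given $A_h$ as given $A\cap\{N_t=h\}$. We claim that the values of $h$ with $P(A_h)>0$ form an interval, on which $E(\Phi\mid A_h)$ is nondecreasing for every Schur-convex $\Phi$. The claim completes the induction, because
\[
\Cov(\Phi,\Psi\mid A)=E\{\Cov(\Phi,\Psi\mid A,N_t)\mid A\}
+\Cov\{E(\Phi\mid A,N_t),E(\Psi\mid A,N_t)\mid A\}.
\]
The first term is nonnegative by the induction hypothesis, and the second by Chebyshev's inequality.

To prove the claim, suppose that $P(A_{h+1})>0$ and that $P(A_{h'})>0$ for some $h'\leq h$. Put $z=r+h+1$, and take a possible score vector $c$ in $A_{h+1}$, so that $c_z=t$. Some player $v>z$ has $c_v\leq t-2$, for otherwise the total of $c$ would exceed that of every vector in $A_{h'}$. Interchanging $c_z$ and $c_v$ gives another possible vector. By Assertion~\ref{as:1}, with $\alpha=e_v-e_z$ and $\beta=(t-c_v-1)\alpha$, the vector $c+e_v-e_z$ is also possible. So the event $B=A_h\cap\{s_z=t-1\}$ has positive probability. Now
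\begin{equation}\label{eq:chain}
E(\Phi\mid A_h)\leq\frac{E(\Phi N_{t-1}\mid A_h)}{E(N_{t-1}\mid A_h)}
=E(\Phi\mid B)\leq E(\Phi\mid A_{h+1}).
\end{equation}
The first inequality is the induction hypothesis, since on $A_h$ the count $N_{t-1}$ differs by a constant from the Schur-convex function $\sum_i\max(s_i-t+2,0)$. The equality holds because players $z,\ldots,n$ are exchangeable given $A_h$. For the last inequality, Assertion~\ref{as:3} takes us from $B$ to $A_{h+1}$ by moving a point to $z$ from one of the players $z+1,\ldots,n$. On $B$ none of them has a higher score than $z$, so $\Phi$ does not decrease. This proves the claim, and with it \eqref{eq:assoc}.

The possible values of $s_{(n)}$ form an interval by Theorem~\ref{thm:3} below, whose proof uses only Assertion~\ref{as:1}. Let $t-1$ and $t$ be two of them, and take $r=0$. By the claim at level $t-1$ and Chebyshev's inequality, by \eqref{eq:chain}, and by the claim at level $t$, in that order,
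\[
E(\Phi\mid s_{(n)}=t-1)\leq\frac{E(\Phi N_{t-1}\mid A_0)}{E(N_{t-1}\mid A_0)}
\leq E(\Phi\mid A_1)\leq E(\Phi\mid s_{(n)}=t).
\]
The last statement of the theorem is the case $\Phi=\one\{s_{(1)}\leq k\}$.
\end{proof}

\begin{cor}\label{cor:2}
Assume \eqref{LC}. Let $P_0$ and $P_\theta$ denote the models \eqref{EQ} and \eqref{Z} with the same $p_u$.
\begin{enumerate}
\item[(a)] For the totals $S_r$, Huber's inequality is reversed:
\[
P_0(S_1\leq k_1,\ldots,S_n\leq k_n)\geq P_0(S_1\leq k_1)\cdots P_0(S_n\leq k_n).
\]
\item[(b)] $E_\theta\Phi(s)\geq E_0\Phi(s)$ for every Schur-convex $\Phi$ and all strengths $\theta$.
\end{enumerate}
\end{cor}

\begin{proof}
The negative of any product of indicators $\one\{S_r\leq k_r\}$ is Schur-convex, so (a) follows by repeated use of \eqref{eq:assoc}. For (b), let $\Psi(c)=\sum_\sigma\prod_i\theta_{\sigma(i)}^{c_i}$, where $\sigma$ runs over all permutations. This function is symmetric and convex, hence Schur-convex. By \eqref{eq:tilt} and exchangeability, $E_\theta\Phi=E_0(\Phi\Psi)/E_0\Psi\geq E_0\Phi$.
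\end{proof}

\begin{com}
Part (b) shows that, under \eqref{LC} and \eqref{Z}, the winning score is stochastically smallest when the strengths are equal. It also shows that the tests of equal strength that reject for large values of $s_{(n)}$, $s_{(n)}-s_{(1)}$ or $\sum_i s_i^2$ are unbiased against these alternatives, at every level and for every $n$. See \citet{D1988} for such tests.
\end{com}

\begin{thm}\label{thm:3}
Assume \eqref{LC}. Under \eqref{T}, the distribution of $s_{(n)}$ is log-concave, and hence unimodal. Under \eqref{EQ}, the same is true of every $s_{(r)}$.
\end{thm}

\begin{proof}
Fix $r$, taking $r=n$ in the first case. For $v\in\mathbb Z^n$ put
\[
H(v)=P(s_r=v_r,\quad s_j\leq v_j\ \text{for } j<r,\quad s_j>v_j\ \text{for } j>r).
\]
Add a player $0$, with $X_{0j}=-X_{j0}$. Let $X_{r0}=0$, and let $X_{j0}$ be uniform on $\{0,\ldots,L-1\}$ for $j<r$ and on $\{-L,\ldots,-1\}$ for $j>r$. For given $v$ and all large $L$, the new scores of players $1,\ldots,n$ equal $v$ with probability $L^{1-n}H(v)$. They determine the score of player $0$. So Assertion~\ref{as:1}, with $k=0$, gives
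\begin{equation}\label{eq:H}
H(v)H(v+\alpha+\beta)\leq H(v+\alpha)H(v+\beta)
\end{equation}
for all vectors $\alpha,\beta$ of nonnegative integers.

Return to the original tournament, and break ties by an independent, uniformly random order of priority. Let $\varepsilon$ be the indicator vector of the players who have priority over player $r$. When $s_r=t$, another player $j$ finishes below $r$ exactly when $s_j\leq t-\varepsilon_j$. By the assumed symmetry,
\[
f(t):=P(s_{(r)}=t)=n\binom{n-1}{r-1}E\,H(te-\varepsilon),\qquad e=(1,\ldots,1).
\]
Let $t\leq t'$, and let $\varepsilon'$ be an independent copy of $\varepsilon$. Apply \eqref{eq:H} with $v=(t-1)e-\varepsilon$, $\alpha=e$ and $\beta=(t'-t+1)e+\varepsilon-\varepsilon'$, and take expectations. We obtain $f(t-1)f(t'+1)\leq f(t)f(t')$. This excludes gaps in the support, and $t'=t$ gives log-concavity.
\end{proof}

\begin{com}
We do not know whether \eqref{eq:assoc} holds under the weaker conditions of Theorem~\ref{thm:1}.
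\end{com}

\section{Examples}

The first three examples satisfy our conditions. The last two show that \eqref{eq:Q} follows neither from \eqref{LC} alone nor from \eqref{EQ} alone.

\begin{ex}[Wins and losses]
For $m=1$, Theorem~\ref{thm:1} applies to every Bradley--Terry tournament. The number of cyclic triples is $\binom n3-\sum_i\binom{s_i}2$, so by Corollary~\ref{cor:1} its covariance with the winning score is nonpositive, whatever the strengths. For equal strengths, Theorem~\ref{thm:2} shows that this number is stochastically nonincreasing in the winning score.
\end{ex}

\begin{ex}[Draws and longer matches]
Award $2$, $1$ and $0$ points for a win, a draw and a loss, and let equally strong players draw with probability $p$. All three theorems apply when $p\geq1/3$; the range $0<p<1/3$ is not covered. With unequal strengths, \eqref{Z} is the model of \citet{D1970}. There the three results have probabilities proportional to $\theta_i^2$, $\nu\theta_i\theta_j$ and $\theta_j^2$, and Theorem~\ref{thm:1} applies when $\nu\geq1$. All three theorems also apply to the uniform, binomial, triangular and two-sided geometric games in Examples 1, 2, 6 and 7 of \citet{MM2022}.
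\end{ex}

\begin{ex}[Cyclic advantages]
Examples 4 and 5 of \citet{MM2022} have biased binomial games, and the advantage runs around a circle of players or around three classes of equal size. Rotations in the first case, and rotations together with permutations within classes in the second, show that \eqref{T} holds. So \eqref{eq:Q} holds and the winning score has a log-concave distribution.
\end{ex}

\begin{ex}[Equal expected scores]\label{ex:cycle}
Let $n=4$ and $m=1$. Suppose that $2$ beats $3$, $3$ beats $4$ and $4$ beats $2$ with certainty, and that the games of player $1$ are decided by fair coins. Then \eqref{LC} holds and every expected score is $3/2$. Only player $1$ can score $0$ or $3$, so
\[
P(s_{(1)}\leq0,\ s_{(n)}\leq2)=\tfrac18>\tfrac18\cdot\tfrac78=P(s_{(1)}\leq0)\,P(s_{(n)}\leq2).
\]
\end{ex}

\begin{ex}[Symmetric games that are not log-concave]
Let $n=4$ and $m=2000$, and let each $Y_{ij}=X_{ij}-1000$ be uniform on
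\[
\{\pm10,\ \pm89,\ \pm100,\ \pm899,\ \pm991,\ \pm1000\}.
\]
Then \eqref{EQ} holds. The outcome
\[
(Y_{12},Y_{23},Y_{31},Y_{14},Y_{24},Y_{34})=(10,\,100,\,1000,\,991,\,-89,\,-899)
\]
gives the centred scores $(1,1,1,-3)$, and its negative gives $(-1,-1,-1,3)$. So the events $\{s_{(n)}\leq3001\}$ and $\{s_{(1)}\geq2999\}$ both have positive probability. We show that they are disjoint, so that \eqref{eq:Q} fails for $k=2998$ and $l=3001$.

A centred score lies in $[-1,1]$ only if the player's three results form one of the sets $\pm T_1,\pm T_2,\pm T_3$, where
\[
T_1=\{10,991,-1000\},\qquad T_2=\{100,-10,-89\},\qquad T_3=\{1000,-100,-899\}.
\]
Any two players have opposite results in their own game. No $T_a$ contains two opposite numbers, so the four players would have four different sets. These would include $T_a$ and $-T_b$ for some $a\neq b$, which is impossible because $T_a\cap T_b=\emptyset$.
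\end{ex}

\section*{Appendix}
\appendix

\section{Proof of Assertion 1}

\begin{proof}
We use induction on the \emph{size} of the tournament, by which we mean the sum, over all games, of the number of possible results. We may assume that the left side of \eqref{eq:ex} is positive and that $\alpha,\beta\neq0$. This excludes the smallest size, for which $s$ is constant.

Let $x=(x_{ab})$ and $x'=(x'_{ab})$ be possible outcomes with score vectors $c$ and $c+\alpha+\beta$. Draw $x'_{ab}-x_{ab}$ arcs from $a$ to $b$ whenever this number is positive. To \emph{apply} such an arc is to move one point from $b$ to $a$ in their game. The supports are intervals, so applying any set of these arcs to $x$ gives a possible outcome.

The vector of outdegrees minus indegrees is $\alpha+\beta$. Hence there are arc-disjoint simple paths, one from $i$ to $k$ for each summand $e_i-e_k$ of $\alpha$ or $\beta$. It follows that $\pi$ is positive at $c$ plus any partial sum of these summands. By telescoping, it suffices to treat $\alpha=e_i-e_k$ and $\beta=e_j-e_k$, with $i,j\neq k$.

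Let $A$, $B$, $C$, $D$ be the events that $s$ equals $c+\alpha+\beta$, $c+\alpha$, $c+\beta$, $c$, respectively. All four have positive probability, and we must show that $P(A)P(D)\leq P(B)P(C)$.

\medskip\noindent
\emph{Case (i).} $i=j$.

We use results of \citet{BH2020}. A homogeneous polynomial $\sum_ca_cz^c$ is called denormalized Lorentzian if $\sum_ca_cz^c/c!$ is Lorentzian. A form in two variables has this property exactly when its coefficients are log-concave. The property is preserved by products, and by taking the coefficient of a power of one variable; see \citet[Propositions 4.2 and 4.6 and Lemma 4.7]{BLP2023}. Up to a monomial factor, $\sum_c\pi(c)z^c$ is a product of such two-variable forms, one for each game. Taking coefficients in all variables except $z_i$ and $z_k$, we obtain $\pi(c)\pi(c+2\alpha)\leq\pi(c+\alpha)^2$.

\medskip\noindent
\emph{Case (ii).} $i\neq j$, and $c_i+1$ is the largest possible value of $s_i$.

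Let $t_h$ be the largest possible value of $X_{ih}$. Let $\pi'$ refer to the smaller tournament in which $X_{ih}=t_h$ for all $h\neq i$. Put
\[
\kappa=\prod_{h\neq i}P(X_{ih}=t_h),\qquad
\kappa_h=\kappa\,\frac{P(X_{ih}=t_h-1)}{P(X_{ih}=t_h)},\qquad c^h=c+e_i-e_h .
\]
On $A$ and $B$ player $i$ drops no point, and on $C$ and $D$ exactly one. Hence
\begin{align*}
P(A)&=\kappa\,\pi'(c+\alpha+\beta), & P(B)&=\kappa\,\pi'(c+\alpha),\\
P(C)&=\sum_{h\neq i}\kappa_h\pi'(c^h+\beta), & P(D)&=\sum_{h\neq i}\kappa_h\pi'(c^h).
\end{align*}
Since $c+\alpha=c^h+e_h-e_k$, the induction hypothesis gives
\[
\pi'(c^h)\,\pi'(c+\alpha+\beta)\leq\pi'(c+\alpha)\,\pi'(c^h+\beta).
\]
Multiply by $\kappa\kappa_h$ and sum over $h$.

\medskip\noindent
\emph{Case (iii).} $i\neq j$, and Case (ii) applies to neither $i$ nor $j$.

Take $x\in D$ and $x'\in A$, and draw the arcs as above. Choose a shortest path from $\{i,j\}$ to $k$. Interchanging $i$ and $j$ if necessary, we may assume that it starts at $j$, so that it avoids $i$. The remaining arcs contain a simple path from $i$ to $k$. Neither path has an arc entering $i$. Applying both to $x$ gives an outcome
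\begin{equation}\label{eq:x}
x''\in A\quad\text{with}\quad x''_{ih}\geq x_{ih}\ \text{ for all } h\neq i.
\end{equation}

Following \citet{FM1992}, we split along a suitably correlated event. There is an event $U=\{X_{ih}>t\}$ such that
\begin{equation}\label{eq:U}
P(U)>0,\qquad P(U\mid A)<1,\qquad P(U\mid A)\leq P(U\mid B).
\end{equation}
Indeed, $s_i$ has the same value on $A$ and on $B$, so the differences $P(X_{ih}>t\mid B)-P(X_{ih}>t\mid A)$ have sum zero over all $h$ and $t$. If one of them is positive, we use it. If all vanish, we choose $h$ such that $x''_{ih}$ is not the largest possible value of $X_{ih}$, and put $t=x''_{ih}$.

Write $A_1=P(A\cap U)$ and $A_0=P(A\setminus U)$, and similarly for $B$, $C$, $D$. By \eqref{eq:U} and \eqref{eq:x},
\begin{equation}\label{eq:a}
A_0>0,\qquad A_1B_0\leq A_0B_1,\qquad A_1+D_0>0;
\end{equation}
the last inequality holds because $x''\in U$ or $x\notin U$. Conditioning on $U$ or on its complement gives a smaller tournament that satisfies \eqref{LC}. Hence
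\begin{equation}\label{eq:b}
A_0D_0\leq B_0C_0,\qquad A_1D_1\leq B_1C_1 .
\end{equation}

Now let $\pi'$ refer to the smaller tournament in which $X_{ih}$ is replaced by the constant $0$. Then $P(s=d,X_{ih}=u)=P(X_{ih}=u)\,\pi'(d+u(e_h-e_i))$. For $u<v$, apply the induction hypothesis to $\pi'$ with $i$ in the role of $k$, at the point $d+\alpha+u(e_h-e_i)$, and with the increments $e_k-e_i$ and $(v-u)(e_h-e_i)$. This gives
\begin{multline*}
P(s=d+\alpha,X_{ih}=u)\,P(s=d,X_{ih}=v)\\
\leq P(s=d+\alpha,X_{ih}=v)\,P(s=d,X_{ih}=u).
\end{multline*}
Summing over $u\leq t<v$, first with $d=c+\beta$ and then with $d=c$, we obtain
\begin{equation}\label{eq:c}
A_0C_1\leq A_1C_0,\qquad B_0D_1\leq B_1D_0 .
\end{equation}

Put $M=B_1C_0$. From \eqref{eq:a}--\eqref{eq:c},
\begin{align*}
A_0\cdot A_1D_0&\leq A_1B_0C_0\leq A_0M,\\
(A_1+D_0)\cdot A_0D_1&\leq A_0B_1C_1+B_0C_0D_1\leq(A_1+D_0)M .
\end{align*}
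So $A_1D_0\leq M$ and $A_0D_1\leq M$. By \eqref{eq:b}, the product of these two numbers is at most $MB_0C_1$. If $M>0$, expanding $(M-A_1D_0)(M-A_0D_1)\geq0$ gives
\[
A_1D_0+A_0D_1\leq B_1C_0+B_0C_1,
\]
as in the proof of the four functions theorem of \citet{AD1978}. If $M=0$, the left side vanishes. Adding the two inequalities \eqref{eq:b} gives $P(A)P(D)\leq P(B)P(C)$.
\end{proof}

\section{Proof of Assertion 2}

\begin{proof}
We may assume that each $w_h$ has finite support. Add a player $0$, with $X_{h0}=-X_{0h}$. Let $X_{0i}=X_{0j}=0$, and for $h\neq i,j$ let $P(X_{0h}=u)$ be proportional to $w_h(u)$. The enlarged tournament satisfies \eqref{LC}.

Consider the event that players $i$ and $j$ have new scores $x$ and $y$, and that every other original player has new score $0$. Its probability is proportional to
\[
E\Big(\one\{s_i=x,\ s_j=y\}\prod_{h\neq i,j}w_h(s_h)\Big).
\]
On this event the score of player $0$ is a constant minus $x+y$. By Assertion~\ref{as:1}, with $k=0$, $\alpha=(x'-x)(e_i-e_0)$ and $\beta=(y'-y)(e_j-e_0)$, the displayed function satisfies \eqref{eq:rr}. Multiplication by $w_i(x)w_j(y)$ preserves \eqref{eq:rr}. The stochastic ordering follows by summing \eqref{eq:rr} over $y\leq t<y'$.
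\end{proof}

\section{Proof of Assertion 3}

\begin{proof}
Let $\mu_0$ and $\mu_1$ be the laws of $(s_j)_{j\neq z}$ given $R\cap\{s_z=x\}$ and given $R\cap\{s_z=x+1\}$, respectively. We show that $\mu_1(\varphi)\leq\mu_0(\varphi)$ for every nondecreasing function $\varphi$. The theorem of \citet{S1965} then couples the two laws so that the second vector is coordinatewise at most the first. Their totals differ by one, so they differ by one point in one coordinate, as required.

We again argue as in \citet{FM1992}. We may take the intervals to be finite, and we use induction on the number of points in their product. By Assertion~\ref{as:2},
\begin{equation}\label{eq:mu}
\mu_1(s_j>t)\leq\mu_0(s_j>t)\qquad\text{for all } j\neq z \text{ and all } t.
\end{equation}
If $\mu_1$ is concentrated at a point $y$, then \eqref{eq:mu} shows that $\mu_0$ is concentrated on vectors that are at least $y$, and we are done.

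Otherwise some of the events $\{s_j>t\}$ have $\mu_1$-probability strictly between $0$ and $1$. The covariances of their indicators with $\varphi$ under $\mu_1$ have sum $\Cov_{\mu_1}(\varphi,\sum_{j\neq z}s_j)=0$. So one of these events, say $U$, satisfies $\mu_1(\varphi\mid U)\geq\mu_1(\varphi\mid U^c)$. By \eqref{eq:mu}, and then by the induction hypothesis for $R\cap U$ and $R\cap U^c$,
\begin{align*}
\mu_1(\varphi)&\leq\mu_0(U)\,\mu_1(\varphi\mid U)+\mu_0(U^c)\,\mu_1(\varphi\mid U^c)\\
&\leq\mu_0(U)\,\mu_0(\varphi\mid U)+\mu_0(U^c)\,\mu_0(\varphi\mid U^c)=\mu_0(\varphi).
\end{align*}
Here $\mu_0(U)>0$ by \eqref{eq:mu}, and the terms involving $U^c$ are omitted if $\mu_0(U^c)=0$.
\end{proof}

\end{document}
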